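# HESSIAN SELECTIONS AT THE CRITICAL HÖLDER EXPONENT FOR CONVEX FUNCTIONS IN $p$-SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Ndoutoume and Théra proposed the least norm subgradient of a generalised second derivative as a generalised Hessian. Among smooth reflexive spaces of dimension at least three, only Hilbert spaces make this map linear in all cases. We replace it by a series of iterated Moreau–Yosida gradients, which agrees with it whenever it is linear. In a $p$-uniformly smooth space, $1<p<2$, the new selection is Hölder of order $2-2/p$ on bounded sets, while the least norm selection may fail every order above $1-1/p$. The order $2-2/p$ cannot be raised in any infinite dimensional space having no type above $p$. For a UMD space $X$, this order is always attainable in $L^p(X)$ exactly when $X$ has an equivalent $p$-uniformly smooth norm. In general, type cannot replace smoothness: for each $\alpha\in(0,1]$ there is a reflexive space, of type $p$ for all $p<2$, carrying a generalised second derivative with no $\alpha$-Hölder selection.

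## 1. Introduction

Rockafellar [20] defined the second derivative of a nonsmooth convex function on $\mathbb R^n$ as an epi-limit of second order difference quotients. The limit is required to be a generalised quadratic form $q$: it is finite on a subspace, and there it equals $\frac12\langle Th,h\rangle$ for a symmetric linear operator $T$, called a generalised Hessian. Infinite dimensional theories were developed by Do [9] and by Borwein and Noll [6]. The form determines $Th$ only modulo the annihilator of its domain, so one has to choose a Hessian.

The main result of Ndoutoume and Théra [15, Theorem 2.7 and Corollary 3.2] makes such a choice. It concerns the class $(\mathcal C)$ of reflexive spaces whose norm and dual norm are strictly convex and Kadec, and it asserts that the element $A^0(h)$ of least norm in $\partial q(h)$ defines a generalised Hessian. This is correct in Hilbert spaces. The general proof, however, treats a metric projection as a linear map, and the statement fails already in dimension three (Example 2.1).

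The literature offers two partial remedies. In a space of type 2, Maurey's extension theorem [13] provides a bounded linear Hessian. For the obstructions to linear extension in other spaces, see Castillo, Defant, García, Pérez-García and Suárez [7]. If linearity is given up, the estimates for metric projections of Björnestål [5] (see also [4, Chapter 2]) show that $A^0$ is Hölder of order $1-1/p$ in a $p$-uniformly smooth space. They give the order $2-2/p$ when the same norm is also 2-uniformly convex, as in the scalar spaces $L^p$, $1<p<2$. Uniformly continuous sections of general quotient maps were studied by Kalton [10].

Our aim is to exhibit a selection of $\partial q$ with the best possible regularity. We construct it in every smooth reflexive space, and it equals $A^0$ whenever the conclusion of [15] holds. In a $p$-uniformly smooth space, $1<p<2$, it attains the order $2-2/p$ with no convexity assumption on the norm (Theorem 2.5). This is twice the order that $A^0$ can guarantee. Reaching this exact order also makes the selection, on the set $\{q\le\frac12\}$, the gradient of a convex $C^{1,p-1}$ function defined on the whole space (Corollary 2.6).

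We then prove three converse results. No better order is possible in an infinite dimensional space without type greater than $p$ (Theorem 3.3). If the order $2-2/p$ is always attainable in $L^p(X)$, then $X$ has type $p$, and this gives a characterisation among UMD spaces (Theorem 3.4). Finally, in contrast with Maurey's theorem, having type $p$ for every $p<2$ does not guarantee any prescribed Hölder order (Theorem 4.1). The remaining sections are:

2. Convex generalised quadratic forms and their selections;
3. Generalised second derivatives and the critical exponent;
4. Spaces of type $p$ without Hölder selections of a given order.

All spaces are real Banach spaces. As in [15], we write $\operatorname{Dom}q$ for the effective domain of $q$, and $D(\partial q)$ and $\operatorname{Graph}\partial q$ for the domain and graph of its subdifferential. If $X$ is smooth, $J$ denotes the Gâteaux derivative of $\frac12\|\cdot\|^2$. Spaces of class $(\mathcal C)$ are smooth.

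For $1<p\le2$, we call $X$ *$p$-smooth* if its modulus of smoothness is $O(t^p)$. Equivalently [3], there is a constant $K$ such that

$$\|x+u\|^p+\|x-u\|^p\le 2\|x\|^p+K\|u\|^p\qquad(x,u\in X).\tag{1.1}$$

Such a space is reflexive, and $J$ is Hölder of order $p-1$ on bounded sets [8, Chapter IV].

The space $X$ has *type $p$* if, for independent random signs $\varepsilon_i$ and all finite families $(x_i)$,

$$\Big(\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|^2\Big)^{1/2}\le C\Big(\sum\|x_i\|^p\Big)^{1/p}.$$

By Kahane's inequality, the second moment may be replaced by the $p$-th at the cost of a universal factor. Type constants do not increase under subspaces, quotients or $\ell_2$-sums. We denote by $p(X)$ the supremum of the types of $X$.

## 2. Convex generalised quadratic forms and their selections

**Definition 2.1.** A function $q\colon X\to\mathbb R\cup\{+\infty\}$ is a *generalised quadratic form* if $\operatorname{Dom}q$ is a linear subspace on which $q(h)=\frac12\langle Th,h\rangle$, for some symmetric linear $T\colon\operatorname{Dom}q\to X^*$. We say simply *form* when $q$ is also convex and lower semicontinuous.

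A *selection* of a form $q$ is a map $S\colon\operatorname{Dom}q\to X^*$ with $S(h)\in\partial q(h)$ for all $h$. For $0<\alpha\le1$, we call it *$\alpha$-Hölder* if it is so on the unit ball of $\operatorname{Dom}q$.

The first proposition is elementary. It extends [15, Theorem 2.5] to all Banach spaces and shows that forms are automatically continuous on their domains.

**Proposition 2.2.** *Let $q$ be a lower semicontinuous proper convex function on $X$ with $q(0)=0$, and put $Y=\operatorname{Dom}q$. The following are equivalent:*

(i) *$\operatorname{Graph}\partial q$ is a linear subspace and $D(\partial q)=Y$;*

(ii) *$q$ is a form;*

(iii) *$Y$ is a closed subspace, and $q(h)=\frac12b(h,h)$ on $Y$ for a bounded, symmetric, nonnegative bilinear form $b$.*

*In this case*

$$\partial q(h)=\{x^*\in X^*: x^*|_Y=b(h,\cdot)\}\qquad(h\in Y).\tag{2.1}$$

**Proof:** Assume (i), and take $(h,h^*)$ and $(g,g^*)$ in the graph. The convex function $t\mapsto q(th)$ has the subgradient $t\langle h^*,h\rangle$ at $t$, so $q(h)=\frac12\langle h^*,h\rangle$. Hence $q(h+tg)=\frac12\langle h^*+tg^*,h+tg\rangle$. The derivative at $t=0$ must be $\langle h^*,g\rangle$, which gives $\langle h^*,g\rangle=\langle g^*,h\rangle$. Choosing subgradients on a Hamel basis of $Y$ and extending linearly, we obtain (ii).

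Assume (ii). Put $b(h,g)=\langle Th,g\rangle$, which is nonnegative by convexity, and let $\|h\|_q^2=\|h\|^2+2q(h)$. If $(h_n)$ is Cauchy for this norm, it has a limit $h$ in $X$, and $q(h_n-h)\le\liminf_m q(h_n-h_m)\to0$. Thus $(Y,\|\cdot\|_q)$ is complete. The functionals $b(\cdot,g)$, with $g\in Y$ and $\|g\|\le1$, are continuous and pointwise bounded on this space. The Banach–Steinhaus theorem gives $|b(h,g)|\le C\|h\|_q\|g\|$. Therefore $\|h\|_q^2\le\|h\|^2+C\|h\|_q\|h\|$. The two norms are thus equivalent on $Y$, which proves (iii).

Under (iii), $x^*\in\partial q(h)$ means that $t\langle x^*,g\rangle\le tb(h,g)+t^2q(g)$ for all $t\in\mathbb R$ and $g\in Y$. This is (2.1), and (i) follows by the Hahn–Banach theorem. ∎

For the rest of this section we keep the notation $Y$, $b$, and put $|h|=b(h,h)^{1/2}$. We fix $M>0$ with $|h|\le M\|h\|$ on $Y$. By (2.1), every selection satisfies

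$$q(h)=\tfrac12\langle S(h),h\rangle,\qquad\langle S(h),g\rangle=\langle S(g),h\rangle\qquad(h,g\in Y),\tag{2.2}$$

and the generalised Hessians are exactly the linear selections. Since $h\mapsto tS(h/t)$ is again a selection, the existence of an $\alpha$-Hölder selection is unaffected by equivalent renormings.

We can now decide when $A^0$ is linear. The argument is the familiar duality between linear metric projections and contractive projections; see [19].

**Proposition 2.3.** *Let $X$ be smooth and reflexive, let $q$ be a form, and put $Y_0=\{q=0\}$. Then $A^0$ is linear if and only if $Y/Y_0$ is the range of a contractive linear projection on $X/Y_0$. Consequently, $A^0$ is linear for every form if and only if $X$ is a Hilbert space or $\dim X\le2$.*

**Proof:** By (2.1) and the Cauchy–Schwarz inequality, all subgradients vanish on $Y_0$. Passing to the quotient, we may suppose $Y_0=\{0\}$. Since $Y$ is reflexive, the functionals $b(h,\cdot)$ are then dense in $Y^*$. Since $X^*$ is strictly convex, $A^0(h)$ is the unique norm preserving extension of $b(h,\cdot)$.

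If $A^0$ is linear, the map $b(h,\cdot)\mapsto A^0(h)$ extends to a linear isometric extension operator $Y^*\to X^*$. Its adjoint is a contractive projection onto $Y$. Conversely, if $P$ is such a projection, then $A^0(h)=b(h,P\,\cdot)$, which is linear in $h$.

The required projections exist in Hilbert spaces and in dimension at most two. In dimension at least three, apply the criterion to Euclidean forms on two dimensional subspaces. By Kakutani's theorem (see [19]), $X$ is a Hilbert space if all these subspaces are contractively complemented. ∎

**Example 2.1.** Let $X=\ell_{4/3}^3$, which is of class $(\mathcal C)$. Let $q(h)=\frac12\sum h_i^2$ on $Y=\{\sum h_i=0\}$. Then $A^0(h)=h+t(1,1,1)$, where $\sum(h_i+t)^3=0$. Thus $A^0$ fixes $(1,-1,0)$ and $(1,0,-1)$, but not their sum. This contradicts the linearity asserted in [15, Theorem 2.7].

In [15], $A^0$ arises as the limit of the gradients of the Moreau–Yosida approximates

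$$q_\lambda(x)=\inf_z\Big\{q(z)+\frac1{2\lambda}\|x-z\|^2\Big\}$$

as $\lambda\downarrow0$. We shall instead keep $\lambda$ fixed and iterate. We need a known inequality (compare [21]), whose short proof we include.

**Lemma 2.4.** *Let $X$ be $p$-smooth, $1<p<2$, and let $r=p/(p-1)$. There is $C$ such that, whenever $\|x\|,\|y\|\le R$,*

$$\|Jx-Jy\|^r\le CR^{r-2}\langle Jx-Jy,x-y\rangle .$$

**Proof:** By homogeneity we may take $R=1$. Put $\varphi=\frac12\|\cdot\|^2$, and let $L\ge1$ be a Hölder constant of $J$ on the ball of radius 2. For $\|u\|\le1$,

$$\varphi(x)+\langle Jx,y+u-x\rangle\le\varphi(y+u)\le\varphi(y)+\langle Jy,u\rangle+L\|u\|^p .$$

As $\varphi(y)-\varphi(x)\le\langle Jy,y-x\rangle$, it follows that

$$\langle Jx-Jy,u\rangle-L\|u\|^p\le\langle Jx-Jy,x-y\rangle .$$

Put $d=\|Jx-Jy\|\le2$, and take the supremum over all $u$ of norm $(d/2L)^{r-1}$. The left side becomes $\frac12(2L)^{1-r}d^r$. ∎

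Let $X$ be smooth and reflexive, and set $\lambda=1/(2M^2)$. Given $h\in Y$, put $h_0=h$ and choose successively

$$h_k\in\operatorname*{argmin}_{y\in Y}\Big\{q(h_{k-1}-y)+\frac1{2\lambda}\|y\|^2\Big\}.\tag{2.3}$$

Minimisers exist by reflexivity. This is the proximal point iteration for $\|\cdot\|^2/(2\lambda)$, carried out in the seminorm $|\cdot|$. Define

$$S_q(h)=\frac1\lambda\sum_{k\ge1}Jh_k=\sum_{k\ge0}\nabla q_\lambda(h_k).\tag{2.4}$$

**Theorem 2.5.** *Let $q$ be a form on a smooth reflexive space $X$.*

(i) *The series (2.4) converges and does not depend on the choices in (2.3). It defines a selection of $q$, with $S_q(th)=tS_q(h)$ for $t\in\mathbb R$ and $\|S_q(h)\|\le2M|h|$.*

(ii) *If $A^0$ is linear, then $S_q=A^0$.*

(iii) *If $X$ is $p$-smooth, $1<p<2$, and $\alpha=2-2/p$, then*

$$\|S_q(h)-S_q(g)\|\le CM\max(|h|,|g|)^{1-\alpha}\,|h-g|^{\alpha}\qquad(h,g\in Y),\tag{2.5}$$

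*where $C$ depends only on $X$ and $p$.*

**Proof:** The optimality condition for (2.3) is

$$\lambda^{-1}\langle Jh_k,y\rangle=b(h_{k-1}-h_k,y)\qquad(y\in Y).\tag{2.6}$$

Taking $y=h_k$ gives $\lambda^{-1}\|h_k\|^2\le b(h_{k-1},h_k)\le M|h_{k-1}|\,\|h_k\|$. Hence $|h_k|\le M\|h_k\|\le\frac12|h_{k-1}|$, and

$$|h_k|\le M\|h_k\|\le2^{-k}|h|\qquad(k\ge1).\tag{2.7}$$

So the series converges absolutely and its sum has norm at most $2M|h|$. Summing (2.6) over $k$ shows that the sum restricts to $b(h,\cdot)$ on $Y$.

Let $(g_k)$ be a sequence constructed in the same way from $g\in Y$, and put $u_k=h_k-g_k$. Subtract the two instances of (2.6) and take $y=u_k$. Since $J$ is monotone,

$$0\le\lambda^{-1}\langle Jh_k-Jg_k,u_k\rangle=b(u_{k-1}-u_k,u_k)\le q(u_{k-1})-q(u_k).$$

Thus $q(u_k)$ decreases, and for every $k\ge1$,

$$0\le\langle Jh_k-Jg_k,h_k-g_k\rangle\le\lambda q(h-g)=\frac{|h-g|^2}{4M^2}.\tag{2.8}$$

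If $g=h$, the pairing vanishes. Then $Jh_k$ is a subgradient of $\frac12\|\cdot\|^2$ at $g_k$, so $Jh_k=Jg_k$. This proves independence of the choices. Homogeneity follows because $(th_k)$ is an admissible sequence for $th$. This proves (i).

The functional $Jh_k$ attains its norm on $Y$, so (2.6) says that $\lambda^{-1}Jh_k=A^0(h_{k-1}-h_k)$. If $A^0$ is linear, the $n$-th partial sum of the series is $A^0(h)-A^0(h_n)$. As $\|A^0(h_n)\|\le M|h_n|\to0$, we obtain (ii).

For (iii), note that $\alpha=2/r$, and put $R=\max(|h|,|g|)$. Lemma 2.4, (2.7) and (2.8) give

$$\|Jh_k-Jg_k\|\le C\Big(\frac{2^{-k}R}{M}\Big)^{1-\alpha}\Big(\frac{|h-g|}{M}\Big)^{\alpha}.$$

Multiply by $\lambda^{-1}=2M^2$ and sum over $k$. The series converges because $\alpha<1$. ∎

At the exponent $2-2/p$, inequality (2.5) becomes the convex extension condition of Azagra, Le Gruyer and Mudarra [2]. Their envelope construction then gives the following.

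**Corollary 2.6.** *Let $q$ be a form on a $p$-smooth space $X$, $1<p<2$. There is a convex Fréchet differentiable function $\Phi\colon X\to\mathbb R$, whose gradient is Hölder of order $p-1$, such that $\Phi=q$ and $\nabla\Phi=S_q$ on $\{q\le\frac12\}$.*

**Proof:** Let $h,g$ range over $\{q\le\frac12\}$. By (2.5), $\|S_q(h)-S_q(g)\|^r\le C_1q(h-g)$. Put $\ell_h(x)=q(h)+\langle S_q(h),x-h\rangle$. Young's inequality provides $C_2$ such that

$$\ell_h(x)-\ell_g(x)=q(h-g)+\langle S_q(h)-S_q(g),x-h\rangle\ge-C_2\|x-h\|^p .$$

Let $G=\inf_h(\ell_h+C_2\|\cdot-h\|^p)$, and let $\Phi$ be the greatest convex minorant of $G$. Then $\ell_g\le\Phi\le G\le C_2\|\cdot\|^p$. Hence $\Phi$ is continuous, $\Phi(g)=q(g)$, and $S_q(g)\in\partial\Phi(g)$.

By (1.1), $G(x+u)+G(x-u)\le2G(x)+C_2K\|u\|^p$. Taking convex combinations shows that $\Phi$ satisfies the same inequality. Thus, for $x^*\in\partial\Phi(x)$,

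$$0\le\Phi(x+u)-\Phi(x)-\langle x^*,u\rangle\le C_2K\|u\|^p ,$$

and $\Phi$ is Fréchet differentiable. The proof of Lemma 2.4, now with $u$ unrestricted, gives

$$\|\nabla\Phi(x)-\nabla\Phi(y)\|^r\le C_3\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle .$$

The gradient is therefore Hölder of order $1/(r-1)=p-1$. ∎

The next example shows that $A^0$ does not satisfy Theorem 2.5(iii).

**Example 2.2.** Let $1<p<2$ and $r=p/(p-1)$. For $\tau=2^{-n}$, $n\ge2$, give $\mathbb R^3$ the maximum of the two norms

$$\|(u,s,z)\|_\pm=\big(|u\pm s|^r+|s|^r+|z\mp\tau u|^r\big)^{1/r}.$$

These norms are equivalent to the Euclidean norm, uniformly in $\tau$. By Clarkson's inequality their maximum satisfies

$$\Big\|\frac{x+y}2\Big\|^r+c\|x-y\|^r\le\frac{\|x\|^r+\|y\|^r}2$$

with $c>0$ independent of $\tau$. The $\ell_r$-sum of these spaces satisfies the same inequality, so it is the dual of a $p$-smooth space $X$.

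Let $Y\subset X$ consist of the vectors whose third coordinate vanishes in each block, and let $q$ be half the sum of the squares of the coordinates on $Y$. This is a form because $p<2$. Within one block, $A^0(u,s,0)=(u,s,z)$, where $z$ minimises the dual norm.

At $(u,s)=(1,0)$ we get $z=0$. At $(1,s)$ with $s=(2\tau)^r$ we get $z=\tau$. Indeed, this value minimises $\|\cdot\|_+$, and there $\|\cdot\|_-\le\|\cdot\|_+$ because $(1-s)^r+s\le(1+s)^r$. An increment of size $s$ thus changes $A^0$ by at least a fixed multiple of $s^{1/r}$. So $A^0$ is not Hölder of any order greater than $1/r=1-1/p$.

## 3. Generalised second derivatives and the critical exponent

Let $f$ be lower semicontinuous, proper and convex, and let $x^*\in\partial f(x)$. Following [15], $f$ has a *generalised second derivative* $f''_{x,x^*}$ if the functions

$$h\mapsto t^{-2}\big(f(x+th)-f(x)-t\langle x^*,h\rangle\big)$$

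Mosco converge, as $t\downarrow0$, to a convex generalised quadratic form $f''_{x,x^*}$. The following statement replaces [15, Corollary 3.2].

**Theorem 3.1.** *Let $X$ be smooth and reflexive, and suppose that $q=f''_{x,x^*}$ exists. Then $S_q$ is homogeneous and symmetric, and*

$$f''_{x,x^*}(h)=\tfrac12\langle S_q(h),h\rangle\qquad(h\in\operatorname{Dom}f''_{x,x^*}).$$

*It equals $A^0$ whenever $A^0$ is a generalised Hessian. If $X$ is $p$-smooth, $1<p<2$, it is Hölder of order $2-2/p$ on bounded sets.*

**Proof:** A Mosco limit is lower semicontinuous, so $q$ is a form. Apply Theorem 2.5 and (2.2). ∎

Every form is its own generalised second derivative at $(0,0)$. To prove that Theorem 3.1 is optimal, it therefore suffices to construct forms.

We use Kashin's theorem [12]: there is $c>0$ such that, for every even $m$, some subspace $H_m\subset\mathbb R^m$ of dimension $m/2$ satisfies $\|a\|_1\ge c\sqrt m\,\|a\|_2$ for all $a\in H_m$. We give $H_m$ the Euclidean scalar product $(\cdot,\cdot)$.

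**Lemma 3.2.** *Let $m$ be even, and let a normed space $E$ be spanned by vectors $\xi_1,\dots,\xi_m$ of norm at most one. Suppose that $\|\sum a_j\xi_j\|\ge\kappa\|a\|_1$ for all $a$, where $\kappa>0$. Put*

$$Y=\Big\{\sum a_j\xi_j:a\in H_m\Big\},\qquad U\Big(\sum a_j\xi_j\Big)=\kappa\sqrt m\,a .$$

*Then $U\colon Y\to H_m$ has norm at most $1/c$. If a map $\sigma$ from the unit ball of $H_m$ to $E^*$ is $\alpha$-Hölder with constant $B$, where $0<\alpha\le1$, and satisfies $\langle\sigma(v),y\rangle=(v,Uy)$ for all $y\in Y$, then*

$$\kappa\le2Bm^{-\alpha/2}.$$

**Proof:** The bound on $U$ follows from the choice of $H_m$. Let $P$ be the orthogonal projection onto $H_m$, and let $\theta$ be uniformly distributed on the unit sphere of $\mathbb R^m$. Reflection in $H_m$ preserves the law of $\theta$, fixes $P\theta$, and changes the sign of $\theta-P\theta$. Therefore

$$\frac{\kappa\sqrt m}2=\mathbb E\Big\langle\sigma(P\theta),\sum_j(P\theta)_j\xi_j\Big\rangle=\sum_j\mathbb E\,\theta_j\langle\sigma(P\theta),\xi_j\rangle .$$

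Let $\theta^{(j)}$ be $\theta$ with the sign of its $j$-th coordinate changed. The last sum equals

$$\frac12\sum_j\mathbb E\,\theta_j\big\langle\sigma(P\theta)-\sigma(P\theta^{(j)}),\xi_j\big\rangle\le Bm\,\mathbb E|\theta_1|^{1+\alpha}\le Bm^{(1-\alpha)/2},$$

since $\mathbb E\theta_1^2=1/m$. ∎

**Theorem 3.3.** *Let $X$ be infinite dimensional, with $p=p(X)<2$. There is a form on $X$ that has no $\alpha$-Hölder selection for any $\alpha>2-2/p$. In particular, it has no continuous generalised Hessian.*

**Proof:** Closed subspaces of finite codimension have the same types as $X$. By the Maurey–Pisier theorem [14], each of them contains, for every $m$, vectors $\xi_1,\dots,\xi_m$ with

$$\tfrac12\|a\|_p\le\Big\|\sum a_j\xi_j\Big\|\le\|a\|_p .$$

By Mazur's construction of basic sequences, we can choose such systems, with $m=2^n$, so that their spans $E_n$ form a Schauder decomposition of a subspace of $X$.

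Lemma 3.2 applies with $\kappa=\frac12m^{1/p-1}$ and gives $Y_n\subset E_n$ and $U_n$. Hölder's inequality shows that $\|U_n^{-1}\|\le2$. On the closed span of the $Y_n$ put

$$q\Big(\sum y_n\Big)=\frac12\sum n^{-2}\|U_ny_n\|_2^2 ,$$

and let $q=+\infty$ elsewhere. The coordinate projections are uniformly bounded, so $q$ is a form.

Suppose that a selection $S$ is $\alpha$-Hölder with constant $B$. Then $\sigma(v)=2n^2S(\frac12U_n^{-1}v)|_{E_n}$ satisfies the hypotheses of Lemma 3.2 with constant $2n^2B$. Hence $2^{n(1/p-1)}\le8n^2B\,2^{-n\alpha/2}$ for all $n$, which forces $\alpha\le2-2/p$. ∎

The critical order itself carries finer information than the index $p(X)$. Recall that $X$ is a UMD space if martingale differences are unconditional in $L^p(X)=L^p([0,1];X)$.

**Theorem 3.4.** *Let $X$ be a Banach space and $1<p<2$. Consider the statements:*

(i) *$X$ has an equivalent $p$-smooth norm;*

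(ii) *every form on $L^p(X)$ has a $(2-2/p)$-Hölder selection;*

(iii) *$X$ has type $p$.*

*Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). If $X$ is a UMD space, the three statements are equivalent.*

**Proof:** Inequality (1.1) passes to $L^p(X)$ by integration, so Theorem 2.5 gives (i) $\Rightarrow$ (ii). A UMD space of type $p$ has martingale type $p$, and hence satisfies (i) by Pisier's renorming theorem [17].

Suppose that (iii) fails. For each $n$ there are $x_1,\dots,x_m$, with $m=m_n$ even, such that $\sum\|x_i\|^p=1$ and $\mathbb E\|\sum\varepsilon_ix_i\|^p\ge n^p$. Let $\tau$ be uniform on $\mathbb Z/m\mathbb Z$ and independent of the signs. Set

$$\xi_j=m^{1/p}\varepsilon_jx_{j+\tau}\in L^p(X).$$

Then $\|\xi_j\|=1$ and $\|\sum\xi_j\|\ge nm^{1/p}$. The norm of $\sum a_j\xi_j$ is invariant under sign changes and cyclic shifts of $a$. Averaging over the shifts of $(|a_j|)$ gives

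$$\Big\|\sum a_j\xi_j\Big\|\ge nm^{1/p-1}\|a\|_1 .$$

Let $E_n$, $Y_n$, $U_n$ be as in Lemma 3.2, with $\kappa=nm^{1/p-1}$, and let $H$ be the Hilbert sum of the spaces $H_{m_n}$. Using disjoint supports and Gaussian variables, we embed $(\bigoplus E_n)_p\oplus_pH$ isometrically in $L^p(X)$. Since $p<2$, the formula

$$q(y,v)=\frac12\sum_n\|U_ny_n+v_n\|_2^2$$

defines a form with domain $(\bigoplus Y_n)_p\oplus_pH$.

If a selection $S$ were $(2-2/p)$-Hölder with constant $B$, Lemma 3.2 would apply to $\sigma(v)=S(0,v)|_{E_n}$ on the unit ball of $H_{m_n}$. It would give $n\le2B$ for every $n$. So (ii) fails. ∎

**Example 3.1.** Let $X=L^p(L^t)$, with $1<p<2$ and $p\le t<\infty$. This space is $p$-smooth and $p(X)=p$. The best Hölder order valid for all generalised second derivatives is therefore exactly $2-2/p$, and $S_q$ attains it. The order does not depend on $t$.

**Example 3.2.** Let $X$ be an infinite dimensional UMD space. It has an equivalent $p$-smooth norm whenever $1<p<p(X)$. By Theorems 2.5 and 3.3, the supremum of the orders valid for all forms on $X$ is $2-2/p(X)$.

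**Comment 3.1.** Every form can be written as $q(h)=\frac12\|Uh\|^2$, with $U$ a bounded operator from $Y$ into a Hilbert space. If $X$ has type 2, Maurey's theorem [13] extends $U$ to a bounded operator $\widetilde U$ on $X$, and $\widetilde U^*U$ is a bounded generalised Hessian. No smoothness is needed. This suggests that (iii) might imply (ii) in Theorem 3.4 for every space. The next section shows that it does not.

## 4. Spaces of type $p$ without Hölder selections of a given order

**Theorem 4.1.** *For every $\alpha\in(0,1]$ there are a separable space $X$ of class $(\mathcal C)$, having type $p$ for all $p<2$, and a form on $X$ with no $\alpha$-Hölder selection.*

The construction uses Kalton's interlacing graphs [11] and $\mathbb Z/2$-homology covers, which Arzhantseva, Guentner and Špakula [1] used to obtain embeddings into Hilbert space. Ramsey's theorem and abelian covers are also combined in [16], there to show that nontrivial Markov type implies superreflexivity.

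Fix $0<\gamma<\alpha/2$, so that $\gamma<1/2$. Let $v_1$ be the space of sequences of bounded variation. Pisier and Xu [18] proved that, for $\gamma<1/2$, the real interpolation space $Z=(v_1,\ell_\infty)_{1-\gamma,1/\gamma}$ has type 2. After rescaling its norm, the basic interpolation inequalities give

$$\|f\|_\infty\le\|f\|_Z,\qquad\|\mathbf 1_A\|_Z\le C_0k^\gamma\tag{4.1}$$

whenever $A$ is a union of at most $k$ finite intervals. Let $Z_N$ be the subspace of sequences supported in $\{1,\dots,N\}$.

The *interlacing graph* has as vertices the subsets $a=\{a_1<\dots<a_k\}$ of $\{1,\dots,N\}$. Distinct vertices $a,a'$ are adjacent if

$$a_1\le a_1'\le a_2\le\dots\le a_k\le a_k',$$

or if the same holds with $a$ and $a'$ exchanged. The graph is connected, since one can reach $\{1,\dots,k\}$ by lowering one entry by one at each step. Put $F_a=\mathbf 1_{[a_1,a_k)}\in Z_N$.

**Lemma 4.2.** *For each $k\ge2$ there is $N$ with the following property. For every map $\sigma$ from the vertices to the unit ball of $Z_N^*$, there are adjacent vertices $a,a'$ such that*

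$$\langle\sigma(a),F_a\rangle\le C_0k^\gamma\|\sigma(a)-\sigma(a')\|+1/k .$$

**Proof:** To a set $t=\{t_0<\dots<t_k\}$ associate the numbers

$$\big\langle\sigma(t\setminus\{t_i\}),\mathbf 1_{[1,t_i)}\big\rangle\in[-C_0,C_0],\qquad0\le i\le k .$$

Colour $t$ by recording each of them to within $1/(2k^2)$. The number of colours does not depend on $N$ or $\sigma$. For $N$ large, Ramsey's theorem gives a monochromatic set $\Lambda$ with $4k-2$ elements. Consequently,

$$|\langle\sigma(a),\mathbf 1_{[l,m)}\rangle|\le\frac1{2k^2}\tag{4.2}$$

whenever $a\subset\Lambda$ is a vertex, $l<m$ belong to $\Lambda$, and $[l,m]$ does not meet $a$.

Enumerate $\Lambda$ as

$$a_1<m_1<a_1'<l_2<a_2<m_2<a_2'<\dots<l_k<a_k<a_k',$$

and put $l_1=a_1$, $m_k=a_k$. The vertices $a$ and $a'$ are adjacent, and $F_a=f+f'$, where

$$f=\sum_{j\le k}\mathbf 1_{[l_j,m_j)},\qquad f'=\sum_{j<k}\mathbf 1_{[m_j,l_{j+1})}.$$

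By (4.2), both $|\langle\sigma(a'),f\rangle|$ and $|\langle\sigma(a),f'\rangle|$ are at most $1/(2k)$. Hence $\langle\sigma(a),F_a\rangle\le\langle\sigma(a)-\sigma(a'),f\rangle+1/k$, and (4.1) completes the proof. ∎

From now on let $k=2L+1$, and take $N$ from Lemma 4.2. Adjacent vertices satisfy $a_{j-1}\le a_j'\le a_{j+1}$ for $1<j<k$. Iterating along a path, we find that

$$F_a(c_{L+1})=1\quad\text{whenever the vertices }a,c\text{ are at distance less than }L.\tag{4.3}$$

Fix a vertex $o$. Let $\Omega_a$ be the family of all sets $x$ of edges whose set of vertices of odd degree is $\{o\}\triangle\{a\}$. These families are nonempty and pairwise disjoint; let $\Omega$ be their union. We need two facts about them.

- If an edge $e$ joins $a$ to $a'$, then $x\mapsto x\triangle\{e\}$ is a bijection of $\Omega_a$ onto $\Omega_{a'}$.
- If $x\in\Omega_a$ and $y\in\Omega_c$, then $x\triangle y$ contains a path from $a$ to $c$. So the distance from $a$ to $c$ is at most $\#(x\triangle y)$.

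Let $0<\rho<1$. Attach to the edges independent $\pm1$-valued variables $\omega_e$ of mean $\rho$, with joint law $\mu$, and put $\chi_x=\prod_{e\in x}\omega_e$. These functions are linearly independent, and in $L^2(\mu)$,

$$(\chi_x,\chi_y)=\rho^{\#(x\triangle y)}.$$

Let $H$ be the span of $\{\chi_x:x\in\Omega\}$, with the $L^2(\mu)$ norm $|\cdot|$. Define a linear map

$$T\colon H\to L^2(\mu;Z_N),\qquad T\chi_x=\chi_xF_a\quad(x\in\Omega_a).$$

For $v=\sum t_x\chi_x$, write

$$\|v\|_{(0)}=\sum|t_x|,\qquad\|v\|_{(1)}^2=|v|^2+\|Tv\|^2,\qquad s(v)=\max_{y\in\Omega}|(v,\chi_y)|.$$

For $y\in\Omega_c$, the functional $G\mapsto\int\chi_y(\omega)\,G(\omega)(c_{L+1})\,d\mu(\omega)$ has norm at most one on $L^2(\mu;Z_N)$. For $x\in\Omega_a$, its value at $T\chi_x$ is $(\chi_x,\chi_y)F_a(c_{L+1})$. By (4.3), this differs from $(\chi_x,\chi_y)$ only if $\#(x\triangle y)\ge L$, and then by at most $\rho^L$. Hence

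$$s(v)\le\|Tv\|+\rho^L\|v\|_{(0)}.\tag{4.4}$$

**Lemma 4.3.** *Let $1<p<2$ and $\varepsilon>0$. There are $\eta\in(0,1)$ and $V>0$, depending only on $p$, $\varepsilon$ and $Z$, with the following property. Whenever $\rho^L\le\eta$, there is a norm $|||\cdot|||$ on $H$ such that*

$$|||\chi_x|||\le\varepsilon\quad(x\in\Omega),\qquad|v|\le|||v|||+V\|Tv\|\quad(v\in H),$$

*and whose type $p$ constant is bounded in terms of $Z$ alone.*

**Proof:** We use a version of the Lions–Peetre interpolation norm. Put

$$\Theta(\tau,v)=\inf_{v=v'+v''}\big(\tau\|v'\|_{(0)}+\|v''\|_{(1)}^2\big),\qquad\Psi(v)=\int_0^\infty\tau^{p-3}\Theta(\tau,v)\,d\tau .$$

The function $\Psi$ is finite, convex, even, and positive away from zero. It is homogeneous of degree $p$, because $\Theta(\tau,tv)=t^2\Theta(\tau/t,v)$ for $t>0$. So $\Psi^{1/p}$ is a norm.

The type 2 constant of $\|\cdot\|_{(1)}$ is at most that of $Z$, say $C_Z\ge1$. Using the triangle inequality for $\|\cdot\|_{(0)}$, we get

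$$\mathbb E\,\Theta\Big(\tau,\sum\varepsilon_iw_i\Big)\le C_Z^2\sum\Theta(\tau,w_i).$$

Integration in $\tau$ gives the required bound on the type $p$ constant of $\Psi^{1/p}$. Splitting the integral at $\tau=1$, we also find

$$\Psi(\chi_x)\le\frac1{p-1}+\frac{1+C_0^2}{2-p}=:D^p .$$

Set $\varepsilon'=\varepsilon/D$ and $|||v|||=\varepsilon'\Psi(v)^{1/p}$. It remains to prove that $|v|\le\varepsilon'+V\|Tv\|$ when $\Psi(v)=1$.

Since $\Theta(\cdot,v)$ is nondecreasing, $\Theta(\tau,v)\le(2-p)\tau^{2-p}$. So for each $\tau>0$ there is a decomposition $v=v'+v''$ with

$$\|v'\|_{(0)}\le\tau^{1-p},\qquad\|v''\|_{(1)}\le\tau^{1-p/2}.$$

Taking $\tau=1$ gives $|v|\le2$. Expanding $(v,v'+v'')$, and applying (4.4) to $v'$, we obtain for all $\tau>0$

$$|v|^2\le\tau^{1-p}s(v)+2\tau^{1-p/2},\tag{4.5}$$

$$s(v)\le\|Tv\|+2\tau^{1-p/2}+\eta\tau^{1-p}.\tag{4.6}$$

By (4.5) with $\tau$ small, there is $\beta>0$, depending only on $p$ and $\varepsilon'$, such that $s(v)\le3\beta$ implies $|v|\le\varepsilon'$. In (4.6), choose first $\tau$ and then $\eta$ so that each of the last two terms is at most $\beta$. If $\|Tv\|\le\beta$, we conclude that $|v|\le\varepsilon'$. Otherwise $|v|\le2\le(2/\beta)\|Tv\|$. Thus $V=2/\beta$ works. ∎

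**Proof of Theorem 4.1:** For each $n\ge1$, apply Lemma 4.3 with $p_n=2-1/(n+1)$ and $\varepsilon=1/n$, obtaining $\eta$ and $V$. Put $\rho=\eta^{1/L}$ and

$$\delta=\sqrt{2(1-\rho)}\le\sqrt{2\log(1/\eta)/L}.$$

Since $\gamma<\alpha/2$, and $\eta,V$ do not depend on $L$, we can choose $L$ so large that $\delta\le1$ and

$$V\big(C_0k^\gamma\delta^\alpha+1/k\big)\le1/n.\tag{4.7}$$

With these parameters, let

$$W_n=L^2(\mu;Z_N)\oplus_2(H,|||\cdot|||)\oplus_2(H,|\cdot|),\qquad X_n=W_n/\{(VTu,u,-u):u\in H\}.$$

For $v\in H$, let $j_nv\in X_n$ be the common class of $(0,0,v)$ and $(VTv,v,0)$. Its representatives are the triples $(VTu,u,v-u)$, and Lemma 4.3 gives $V\|Tu\|+|||u|||+|v-u|\ge|v|$. Hence

$$|v|/\sqrt3\le\|j_nv\|\le|v|.\tag{4.8}$$

Let $X$ be the $\ell_2$-sum of the finite dimensional spaces $X_n$. It is separable and reflexive. The type $p_n$ constants of the $X_n$ are uniformly bounded and $p_n\to2$, so $X$ has type $p$ for every $p<2$. By (4.8), the formula

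$$q\big((j_nv_n)_n\big)=\frac12\sum|v_n|^2$$

defines a form whose domain is the closed span of the ranges of the $j_n$.

Suppose that $q$ has an $\alpha$-Hölder selection $S$. Let $B$ bound both its Hölder constant and its norm on the unit ball, and fix $n>4B$. For $x\in\Omega$, the functional $S(j_n\chi_x)$ induces a functional on $W_n$. Denote its first two components by $\varphi_x$ and $\psi_x$. For $x\in\Omega_a$, (2.2) gives

$$1=\langle S(j_n\chi_x),j_n\chi_x\rangle=V\langle\varphi_x,\chi_xF_a\rangle+\langle\psi_x,\chi_x\rangle ,$$

and the last term is at most $B/n<1/2$. Define $\sigma(a)\in Z_N^*$ by

$$\langle\sigma(a),f\rangle=\frac1{B\,\#\Omega_a}\sum_{x\in\Omega_a}\langle\varphi_x,\chi_xf\rangle .$$

Then $\|\sigma(a)\|\le1$ and $\langle\sigma(a),F_a\rangle\ge1/(2BV)$ for every vertex $a$.

Let an edge $e$ join $a$ to $a'$, and pair each $x\in\Omega_a$ with $x'=x\triangle\{e\}\in\Omega_{a'}$. We have $|\chi_x-\chi_{x'}|=\delta$, so

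$$\|\varphi_x-\varphi_{x'}\|\le B\delta^\alpha,\qquad\|(\chi_x-\chi_{x'})f\|=\delta\|f\|_Z .$$

It follows that $\|\sigma(a)-\sigma(a')\|\le\delta^\alpha+\delta\le2\delta^\alpha$. Lemma 4.2 and (4.7) now yield

$$\frac1{2BV}\le2C_0k^\gamma\delta^\alpha+\frac1k\le\frac2{nV},$$

which contradicts $n>4B$.

Finally, every separable reflexive space has an equivalent norm that is locally uniformly rotund together with its dual norm [8, Chapter II]. Such a renorming puts $X$ in class $(\mathcal C)$ and preserves the other conclusions. ∎

**Comment 4.1.** The space in Theorem 4.1 depends on $\alpha$. We do not know whether every space of nontrivial type admits Hölder selections of some positive order, depending on the space. For superreflexive spaces this follows from Theorem 2.5, since they have equivalent $p$-smooth norms for some $p>1$ [17].
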